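# The Exact Convergence Curves of Proximal Point Algorithms for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal point algorithms are known to be optimal at one iteration fixed in advance. On each single function, however, they converge faster than this worst-case rate. In this paper, we study the whole error curve. We first determine exactly which positive error sequences can be forced on every proximal method, at all iterations, by a single convex function. The answer is given by an explicit convex functional and holds for arbitrary proximal parameters. Its dual is the Lyapunov analysis of the Symplectic Proximal Point Algorithm (SPPA) of Yuan and Zhang. Consequently, every weighted-sum guarantee achieved by any method is achieved by an instance of SPPA, and a scalar recursion decides which guarantees are achievable. Next, for a constant proximal parameter, we construct one parameter-free algorithm that is asymptotically minimax optimal for all monotone criteria at once. We also prove that no method has this property exactly. Finally, we apply the theory to gradient methods for smooth convex functions.

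## 1 Introduction

The Proximal Point Algorithm (PPA) of Martinet [15] and Rockafellar [18] is a basic method of non-smooth convex optimization. Applied to a dual problem, it gives the augmented Lagrangian method. Each iteration solves a subproblem, so the natural measure of its cost is the number of proximal steps.

Following Nesterov's accelerated gradient method [17], Güler [11] improved the rate of PPA from $O(1/k)$ to $O(1/k^2)$. This order is optimal, but the classical lower bounds use a different function for each number of iterations.

On a fixed function, more is true. With suitable parameters, the errors $e_k$ of accelerated methods satisfy $\sum_k ke_k<\infty$ [5, 20] and $e_k=o(1/k^2)$ [1]. Yuan and Zhang [22] derived a large family of proximal methods from a differential equation and proved estimates of both kinds for it. Three questions then arise. What is the true limit of such finer rates? Can a method outside this family do better? Must the parameters depend on how the error is measured?

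### 1.1 Existing Results

Let $\mathcal H$ be an infinite-dimensional real Hilbert space, and let $\Gamma_0(\mathcal H)$ be the set of closed proper convex functions on it. We consider
$$\min_{x\in\mathcal H}f(x),\qquad f\in\Gamma_0(\mathcal H),$$
with minimum value $f^*$ and non-empty solution set $\Omega$. Fix an initial point $x_0$ and parameters $\rho_0,\rho_1,\ldots>0$. For $R>0$, let $\mathcal F_R$ be the class of such functions with $\operatorname{dist}(x_0,\Omega)\le R$.

At its $k$-th call, a *proximal method* chooses $y_k\in\mathcal H$ and receives
$$x_k=\operatorname{prox}_{\rho_{k-1}f}(y_k)=\arg\min_x\Big\{f(x)+\frac{\|x-y_k\|^2}{2\rho_{k-1}}\Big\}$$
together with $f(x_k)$. It then reports a point $\hat x_k$. Queries and reports are arbitrary functions of the answers received so far. Methods are deterministic unless stated otherwise. We write
$$e_k=f(\hat x_k)-f^*,\qquad g_k=\frac{y_k-x_k}{\rho_{k-1}}\in\partial f(x_k),\qquad \ell_k(u)=f(x_k)+\langle g_k,u-x_k\rangle .$$
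Thus
$$\ell_k\le f,\qquad \ell_k(y_k)=f(x_k)+\rho_{k-1}\|g_k\|^2. \tag{1}$$

The family introduced in [22] is the following.

> **Algorithm 1: Symplectic Proximal Point Algorithm**
>
> Set $z_0=x_0$. For $k=0,1,\ldots$, choose $a_k>0$ and $b_k\ge0$, and compute
> $$y_{k+1}=\frac{z_k+b_kx_k}{b_k+1},\qquad \hat x_{k+1}=x_{k+1}=\operatorname{prox}_{\rho_kf}(y_{k+1}),\qquad z_{k+1}=z_k-a_kg_{k+1}.$$

The third parameter in [22] is $c_k=\rho_k(b_k+1)$, and the preconditioner used there amounts to a change of inner product. Put $A_k=a_kb_k$. When $0\le A_{k+1}-A_k\le a_k$ and $c_k\ge a_k/2$, Yuan and Zhang proved $e_k=O(1/A_k)$ and two summability estimates. Under further assumptions on the parameters, they obtained $e_k=o(1/A_k)$.

For a single prescribed iteration, the minimax error is known exactly. For gradient methods it was found by Kim and Fessler [13] and Drori [6]. For proximal methods, see Güler [11], Barré, Taylor and Bach [2], and Jang, Das Gupta and Ryu [12]. The works [10, 23] optimize the final error given the answers already observed.

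Slow convergence on a single function has been studied for particular methods. Siegel and Wojtowytsch [19] showed that gradient flow can be as slow as any integrable decreasing function. Yang et al. [21] showed that the $o(1/k^2)$ rate of the Chambolle–Dossal scheme admits no prescribed improvement. In linear algebra, Greenbaum, Pták and Strakoš [9] described all convergence curves of GMRES. We know of no exact description of this kind for the class of all proximal or gradient methods.

### 1.2 Our Contributions

We call a sequence $\phi=(\phi_k)_{k\ge1}$ *unavoidable on $\mathcal F_R$* if, for every proximal method, there is one $f\in\mathcal F_R$ such that $e_k\ge\phi_k$ for all $k\ge1$.

A *chain* is a sequence of non-negative pairs $(\varepsilon_k,\delta_k)_{k\ge1}$ with $\varepsilon_{k+1}+\delta_{k+1}\le\varepsilon_k$. Its *action* is
$$\mathcal J(\varepsilon,\delta)=\sum_{k=1}^\infty\rho_{k-1}\frac{(\varepsilon_k+\delta_k)^2}{\delta_k},$$
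where $0/0=0$ and $c/0=\infty$ for $c>0$. A chain is *positive* if every $\varepsilon_k>0$. For $\lambda\in\{0,\frac12\}$, define
$$\mathcal C_\lambda(\phi)=\inf\{\mathcal J(\varepsilon,\delta):\ \varepsilon_k+\lambda\delta_k\ge\phi_k\text{ for all }k\},\qquad \mathcal C=\mathcal C_0 .$$
The value $\lambda=\frac12$ is needed only for gradient methods.

First, we prove that for every positive sequence $\phi$,
$$\phi\text{ is unavoidable on }\mathcal F_R\iff \mathcal C(\phi)\le R^2$$
(Theorem 3). For constant $\rho_k$, it follows that a positive non-increasing $\phi$ is unavoidable on some $\mathcal F_R$ if and only if $\sum_kk\phi_k<\infty$ (Theorem 4).

Second, we show that SPPA is a complete family. If any method, adaptive or randomized, guarantees $\sum_kw_ke_k\le R^2/2$, then so does an explicit instance of SPPA (Theorem 2). The known minimax theorems correspond to a single non-zero weight.

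Third, for constant $\rho_k$, we construct one method whose error curve on every function lies below an unavoidable curve, up to a delay of $m$ calls and a factor $1+O(m^{-1/16})$, for all large $m$ (Theorem 5). Exact optimality of this kind is impossible (Theorem 6). Section 5 treats smooth convex minimization.

Several ingredients are borrowed. The Lyapunov function is that of [22]. The hard function extends the finite constructions of [16, 6, 12] to an infinite horizon. The link between orthogonal gradients and methods with fixed coefficients is due to Drori and Taylor [7]. Section 4 combines level projections [14] with multiplicative weights [8], in the spirit of Blackwell approachability [4].

## 2 Lower Bound for All Proximal Methods

In this section, we turn every positive chain of finite action into a hard function.

To see where the action comes from, suppose that the $g_k$ are mutually orthogonal and that $y_k\in x_0+\operatorname{span}\{g_1,\ldots,g_{k-1}\}$. Then (1) shows that $\varepsilon_k=f(x_k)-f^*$ and $\delta_k=\rho_{k-1}\|g_k\|^2$ form a chain, and that $\langle g_k,x_0-x^*\rangle\ge\varepsilon_k+\delta_k$ for $x^*\in\Omega$. Bessel's inequality gives $\mathcal J\le\|x_0-x^*\|^2$. The next theorem reverses this observation.

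**Theorem 1.** *Let $(\varepsilon,\delta)$ be a positive chain with $\mathcal J(\varepsilon,\delta)\le R^2$. Then $\varepsilon$ is unavoidable on $\mathcal F_R$. Moreover, for every randomized method and every $\eta\in(0,1)$, there is $f\in\mathcal F_R$ such that*
$$\mathbb P\big(e_k\ge(1-\eta)\varepsilon_k\text{ for all }k\big)\ge1-\eta .$$

*Proof.* Step 1: Constructing the function. Assume $x_0=0$. Since the action is finite, every $\delta_k$ is positive. Put $\varepsilon_0=\varepsilon_1+\delta_1$, $r_k=\sqrt{\rho_{k-1}\delta_k}$, and
$$h_k(t)=\varepsilon_k+\max\Big\{\delta_k\Big(1-\frac t{r_k}\Big),\ (\varepsilon_{k-1}-\varepsilon_k)\Big(1-\frac t{r_k}\Big)\Big\}.$$
The function $h_k$ is convex and decreasing, with $h_k(0)=\varepsilon_{k-1}$ and $h_k(r_k)=\varepsilon_k$. Its slope on $(r_k,\infty)$ is $-r_k/\rho_{k-1}$, and it vanishes at $t_k=r_k(\varepsilon_k+\delta_k)/\delta_k$. For an orthonormal sequence $(v_k)$, define
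$$f_k(x)=\max_{i\le k}h_i(\langle v_i,x\rangle),\qquad f=\max\{0,\ \sup_kf_k\}. \tag{2}$$
Since $\sum_kt_k^2=\mathcal J(\varepsilon,\delta)\le R^2$ and $f(\sum_kt_kv_k)=0$, we have $f\in\mathcal F_R$ and $f^*=0$.

Step 2: Choosing the directions. We answer the $k$-th call using $f_k$. The first $k-1$ answers determine $y_k$ and $\hat x_{k-1}$, where $\hat x_0$ is any point reported before the first call. Choose a unit vector
$$v_k\perp v_1,\ldots,v_{k-1},\ y_1,\ldots,y_k,\ \hat x_{k-1}, \tag{3}$$
and let $x_k=\operatorname{prox}_{\rho_{k-1}f_k}(y_k)$.

The vector $(y_k-x_k)/\rho_{k-1}$ is a convex combination of gradients of affine pieces of $f_k$ that are active at $x_k$. Hence $x_k-y_k\in\operatorname{span}\{v_1,\ldots,v_k\}$. If $\langle v_k,x_k\rangle>r_k$, then the slope of $h_k$ at this point gives $\langle v_k,x_k-y_k\rangle\le r_k$, which contradicts $v_k\perp y_k$. Therefore
$$f_k(x_k)\ge h_k(r_k)=\varepsilon_k .$$

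For $i>k$, we have $v_i\perp x_k$, so $h_i(\langle v_i,x_k\rangle)=\varepsilon_{i-1}\le\varepsilon_k$. Thus $f(x_k)=f_k(x_k)$. Since $f\ge f_k$, it follows that $x_k=\operatorname{prox}_{\rho_{k-1}f}(y_k)$. All answers are therefore correct for the single function $f$. By (3),
$$e_k\ge h_{k+1}(0)=\varepsilon_k .$$

Step 3: Treating randomized methods. Fix $1>\kappa_1>\kappa_2>\cdots>1-\eta$, and replace $h_k$ by $\kappa_kh_k$ in (2). The minimizer found in Step 1 is unchanged. By continuity, there are $\tau_k>0$ such that, for all $k\ge1$,
$$\kappa_kh_k(r_k+\tau_k)\ge\frac{\kappa_k+\kappa_{k+1}}2\varepsilon_k\ge\kappa_{k+1}h_{k+1}(-\tau_{k+1}),\qquad \kappa_{k+1}h_{k+1}(\tau_{k+1})\ge(1-\eta)\varepsilon_k. \tag{4}$$

Again answer the $k$-th call using $f_k$. The joint law of $y_1,\ldots,y_k,\hat x_{k-1}$ depends only on $v_1,\ldots,v_{k-1}$. An orthonormal sequence converges weakly to zero. So we can take $v_k$ far enough along a fixed orthonormal sequence that, with probability at least $1-\eta2^{-k}$, its inner products with these vectors all lie in $[-\tau_k,\tau_k]$.

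On the intersection of these events, Step 2 gives $\langle v_k,x_k\rangle\le r_k+\tau_k$ and $|\langle v_i,x_k\rangle|\le\tau_i$ for $i>k$. By (4), the numbers $\kappa_ih_i(-\tau_i)$ decrease in $i$, and they are at most $f_k(x_k)$ for $i>k$. Hence the answers are correct for $f$, and the last inequality in (4) gives $e_k\ge(1-\eta)\varepsilon_k$. ∎

## 3 Convergence Rate and Completeness of SPPA

In this section, we show that SPPA matches Theorem 1. We use the Lyapunov function
$$\mathcal E(k)=A_k[f(x_k)-f^*]+\tfrac12\|z_k-x^*\|^2,$$
where $x^*$ is the projection of $x_0$ onto $\Omega$. The first term is zero when $A_k=0$. The next lemma is the estimate of [22], without the requirement that $A_k$ be non-decreasing.

**Lemma 1.** *Let $w_k\ge0$. Suppose that the parameters of Algorithm 1 satisfy $A_0=0$ and*
$$A_k+a_k-A_{k+1}\ge w_{k+1},\qquad A_k+a_k-\frac{a_k^2}{2\rho_k}\ge\lambda w_{k+1}. \tag{5}$$
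*Then*
$$\sum_{k=1}^\infty w_k\big[f(x_k)-f^*+\lambda\rho_{k-1}\|g_k\|^2\big]\le\tfrac12\operatorname{dist}(x_0,\Omega)^2 .$$

*Proof.* Assume $f^*=0$, and write $g=g_{k+1}$ and $\ell=\ell_{k+1}$. Since $\ell$ is affine and $\ell(x^*)\le0$, (1) gives
$$\begin{aligned}(A_k+a_k)\big[f(x_{k+1})+\rho_k\|g\|^2\big]&=A_k\ell(x_k)+a_k\ell(z_k)\\&\le A_kf(x_k)+a_k\langle g,z_k-x^*\rangle\\&=\mathcal E(k)-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12a_k^2\|g\|^2 .\end{aligned}$$
By (5), $\mathcal E(k)-\mathcal E(k+1)\ge w_{k+1}[f(x_{k+1})+\lambda\rho_k\|g\|^2]$. Summing over $k$ proves the claim. ∎

Given weights $w=(w_k)_{k\ge1}\ge0$, we choose the parameters greedily. Set $A_0=0$ and
$$a_k=\rho_k+\sqrt{\big(\rho_k^2+2\rho_k(A_k-\lambda w_{k+1})\big)_+},\qquad A_{k+1}=A_k+a_k-w_{k+1}. \tag{6}$$
We call $w$ *$\lambda$-admissible* if $A_k\ge0$ for every $k$.

If $A_k\ge0$ and the expression inside the positive part is negative, then $\lambda=\frac12$ and $w_{k+1}>2A_k+\rho_k$, so $A_{k+1}<0$. Consequently, whenever $A_k,A_{k+1}\ge0$, both conditions in (5) hold with equality.

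**Lemma 2.** *The weights $w$ are $\lambda$-admissible if and only if every chain satisfies*
$$\sum_kw_k(\varepsilon_k+\lambda\delta_k)\le\tfrac12\mathcal J(\varepsilon,\delta). \tag{7}$$
*Moreover, for every non-negative sequence $\phi$,*
$$\mathcal C_\lambda(\phi)=2\sup\Big\{\sum_kw_k\phi_k:\ w\text{ is }\lambda\text{-admissible and finitely supported}\Big\}. \tag{8}$$

*Proof.* Step 1: Admissibility implies (7). Put $\varepsilon_0=\varepsilon_1+\delta_1$. Using the equalities in (5), we obtain
$$\begin{aligned}\frac{\rho_k(\varepsilon_{k+1}+\delta_{k+1})^2}{2\delta_{k+1}}&\ge a_k(\varepsilon_{k+1}+\delta_{k+1})-\frac{a_k^2}{2\rho_k}\delta_{k+1}\\&=w_{k+1}(\varepsilon_{k+1}+\lambda\delta_{k+1})+A_{k+1}\varepsilon_{k+1}-A_k(\varepsilon_{k+1}+\delta_{k+1})\\&\ge w_{k+1}(\varepsilon_{k+1}+\lambda\delta_{k+1})+A_{k+1}\varepsilon_{k+1}-A_k\varepsilon_k .\end{aligned}\tag{9}$$
Summation gives (7).

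Step 2: Constructing a violating chain. Suppose that $N$ is the first index with $A_N<0$. Apply (6) to $\tau w$, where $\tau\in[0,1]$. By induction, each $A_k$ is continuous and non-increasing in $\tau$. Also, $A_N>0$ at $\tau=0$. Hence some $\tau\in(0,1)$ gives $A_N=0$ and $A_k\ge0$ for $k<N$. With the corresponding $a_k$, define
$$\varepsilon_0=1,\qquad \delta_{k+1}=\frac{\rho_k\varepsilon_k}{a_k},\qquad \varepsilon_{k+1}=\varepsilon_k-\delta_{k+1}\qquad(0\le k<N),$$
and set all later pairs to zero. Since $a_k\ge\rho_k$, this is a chain. Both inequalities in (9), for the weights $\tau w$, are equalities when $k<N$. Therefore
$$\tau\sum_kw_k(\varepsilon_k+\lambda\delta_k)=\tfrac12\mathcal J(\varepsilon,\delta)\in(0,\infty),$$
so (7) fails.

Step 3: Proving (8). By (7), the left side is at least the right side. For $\psi\in\mathbb R^N$, let $p_N(\psi)$ be the infimum of the action over chains with $\varepsilon_k+\lambda\delta_k\ge\psi_k$ for $k\le N$. It is finite, as the chains $\varepsilon_k=\delta_k=c2^{N-k}$ for $k\le N$, extended by zero, show. It is sublinear by Lemma 4.

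By the Hahn–Banach theorem, there is $w\in\mathbb R^N$ with $2\langle w,\cdot\rangle\le p_N$ and equality at $(\phi_1,\ldots,\phi_N)$. Since $p_N$ vanishes on non-positive vectors, $w\ge0$. Extended by zero, $w$ satisfies (7), so it is admissible. Finally, $\sup_Np_N(\phi_1,\ldots,\phi_N)=\mathcal C_\lambda(\phi)$ by Lemma 4. ∎

We can now state the two exact results.

**Theorem 2.** *Let $w\ge0$ and $R>0$. The following are equivalent.*

1. *Some proximal method, possibly randomized, satisfies $\mathbb E\sum_kw_ke_k\le R^2/2$ for all $f\in\mathcal F_R$.*
2. *The recursion (6) with $\lambda=0$ gives $A_k\ge0$ for all $k$.*
3. *An instance of SPPA satisfies $\sum_kw_ke_k\le\frac12\operatorname{dist}(x_0,\Omega)^2$ for every $f\in\Gamma_0(\mathcal H)$ with a minimizer.*

*In statement 3, one may take $a_k$ from (6) and $b_k=A_k/a_k$.*

*Proof.* Statement 2 implies statement 3 by Lemma 1, and statement 3 clearly implies statement 1.

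Suppose that statement 2 fails. Lemma 2 gives a chain with $\sum_kw_k\varepsilon_k>\mathcal J/2$. By Lemma 4, we may add a positive chain of small action and keep this strict inequality. Rescale the resulting chain so that $\mathcal J=R^2$. For any method and sufficiently small $\eta$, Theorem 1 then gives $f\in\mathcal F_R$ with
$$\mathbb E\sum_kw_ke_k\ge(1-\eta)^2\sum_kw_k\varepsilon_k>R^2/2 .$$
So statement 1 fails. ∎

**Theorem 3.** *A positive sequence $\phi$ is unavoidable on $\mathcal F_R$ if and only if $\mathcal C(\phi)\le R^2$. If $\mathcal C(\phi)>R^2$, there are an integer $N$ and one instance of SPPA such that every $f\in\mathcal F_R$ has $e_k<\phi_k$ for some $k\le N$. A non-negative sequence is unavoidable whenever $\mathcal C(\phi)<R^2$.*

*Proof.* If $\phi$ is positive and $\mathcal C(\phi)\le R^2$, the infimum is attained by a positive chain (Lemma 4), and Theorem 1 applies. If $\phi\ge0$ and $\mathcal C(\phi)<R^2$, first add a positive chain of small action.

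If $\mathcal C(\phi)>R^2$, then (8) gives finitely supported admissible weights with $\sum_kw_k\phi_k>R^2/2$. The corresponding SPPA satisfies $\sum_kw_ke_k\le R^2/2$ on $\mathcal F_R$. Hence $e_k<\phi_k$ for some $k$ in the support of $w$. ∎

**Example 1.** Let $\bar A_k$ be given by (6) with $w=0$. A single weight at index $N$ is $0$-admissible exactly when $w_N\le\bar A_N$. Thus the minimax error after $N$ calls is $R^2/(2\bar A_N)$, in agreement with [2, 12]. For $\rho_k\equiv\rho$, it is asymptotic to $R^2/(\rho N^2)$.

**Example 2.** Let $\rho_k\equiv\rho$ and $w_k=\rho(2k+9)/8$. Then (6) with $\lambda=0$ gives $A_k=\rho k(k+4)/8$, $a_k=\rho(k+4)/2$ and $b_k=k/4$. In particular,
$$\sum_kke_k\le2R^2/\rho .$$
No method improves the constant $2$. Indeed, the chain $\varepsilon_k=(k+1)^{-2-\eta}$, $\delta_k=\varepsilon_{k-1}-\varepsilon_k$ has $\mathcal J\sim\rho/(2\eta)$ and $\sum_kk\varepsilon_k\sim1/\eta$ as $\eta\downarrow0$.

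Next, we determine the limit of the finer convergence rates, with no regularity assumption on $\rho_k$. Let
$$S_k=\sum_{i=0}^{k-1}\sqrt{\rho_i},\qquad \Sigma(\phi)=\sum_{k=1}^\infty(S_k^2-S_{k-1}^2)\phi_k .$$

**Theorem 4.**

1. *SPPA with $A_k=S_k^2/8$ and $a_k=(S_{k+1}^2-S_k^2)/4$ satisfies $\Sigma(e)\le4R^2$ on $\mathcal F_R$. If $S_k\to\infty$, then $\min_{j\le k}e_j=o(1/S_k^2)$.*
2. *A positive non-increasing $\phi$ is unavoidable on $\mathcal F_R$ if $\Sigma(\phi)\le R^2/4$, and it is not unavoidable if $\Sigma(\phi)>4R^2$.*
3. *For every proximal method and every positive sequence $\tau_k\to0$, some $f\in\mathcal F_R$ has $e_k\ge\tau_k/S_k^2$ for infinitely many $k$.*

*Proof.* Step 1: Deriving the upper bounds. Put $w_k=(S_k^2-S_{k-1}^2)/8$. Then $A_k+a_k-A_{k+1}=w_{k+1}$ and
$$\frac{a_k^2}{2\rho_k}=\frac{(S_k+S_{k+1})^2}{32}\le A_{k+1}.$$
Thus (5) holds for both values of $\lambda$, and Lemma 1 gives $\Sigma(e)\le4R^2$. For $k>n$,
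$$(S_k^2-S_n^2)\min_{j\le k}e_j\le\sum_{j>n}(S_j^2-S_{j-1}^2)e_j .$$
Letting $k\to\infty$ and then $n\to\infty$ proves statement 1. The negative part of statement 2 also follows.

Step 2: Deriving the lower bounds. Let $w$ be any $0$-admissible sequence. With the parameters from (6), put
$$B_N=\sum_{k<N}a_k=A_N+\sum_{k\le N}w_k .$$
By (5), $a_k^2\le2\rho_kB_{k+1}$. Hence $\sqrt{B_{k+1}}-\sqrt{B_k}\le a_k/\sqrt{B_{k+1}}\le\sqrt{2\rho_k}$, and so
$$\sum_{k\le N}w_k\le2S_N^2. \tag{10}$$
For non-increasing $\phi$, summation by parts gives $\sum_kw_k\phi_k\le2\Sigma(\phi)$. Then $\mathcal C(\phi)\le4\Sigma(\phi)$ by (8), and Theorem 3 proves statement 2.

For statement 3, choose an infinite set $K$ with $4\sum_{k\in K}\tau_k<R^2$. Let $\phi_k=\tau_k/S_k^2$ on $K$ and $\phi_k=0$ elsewhere. By (8) and (10), $\mathcal C(\phi)<R^2$, so Theorem 3 applies. ∎

**Example 3.** Let $\rho_k$ be constant and $\eta>0$. For every method, some fixed function satisfies
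$$e_k\ge\frac1{k^2\log^{1+\eta}(k+1)}\qquad\text{for all }k\ge1 .$$
This is false for $\eta=0$, even after multiplying the right side by any positive constant.

## 4 A Universal Proximal Point Algorithm

The parameters in Theorem 2 depend on the weights. In this section, we construct one method that serves all criteria, including nonlinear ones. We assume $\rho_k\equiv\rho$. Replacing $f$ by $\rho f$, we may take $\rho=1$.

Let $\hat x_k$ be a best point among $x_1,\ldots,x_k$, and let $\hat f_k=f(\hat x_k)$. For a level $s\in\mathbb R$, put
$$Q_k(s)=\{u:\ \ell_j(u)\le s\text{ for all }j\le k\},\qquad D_k(s)=\operatorname{dist}(x_0,Q_k(s))^2,$$
with $D_k(s)=\infty$ if $Q_k(s)$ is empty. Otherwise, let $z_k(s)$ be the projection of $x_0$ onto $Q_k(s)$. The quantity $D_k(s)$ is non-decreasing in $k$ and non-increasing in $s$. For $f\in\mathcal F_R$ and $s\ge f^*$, it is at most $R^2$.

A *candidate* is a pair $j=(s,t)$ with $t\ge1$. It is *live* at time $k$ if $s<\hat f_k$ and $Q_k(s)\ne\emptyset$. For a live candidate, define
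$$y^j=\hat x_k+\frac{z_k(s)-\hat x_k}{t},\qquad \mu^j=\frac{\hat f_k-s}{t},$$
$$p^j=\frac1{\mu^j}\Big[\hat f_k-\hat f_{k+1}+\frac{D_{k+1}(s)-D_k(s)}{4t^2}\Big]\in[0,\infty].$$
The proposal $y^j$ has the form of an SPPA query with $b_k=t-1$. The *gain* $p^j$ is known after the next call. The following lemma shows that one call can serve many candidates.

**Lemma 3.** *Let $K$ be a non-empty finite set of live candidates, and let $\pi^j>0$. If*
$$y_{k+1}=\frac{\sum_{j\in K}(\pi^j/\mu^j)\,y^j}{\sum_{j\in K}\pi^j/\mu^j}, \tag{11}$$
*then $\sum_{j\in K}\pi^jp^j\ge\sum_{j\in K}\pi^j$.*

*Proof.* We may assume that all gains are finite. Fix $j=(s,t)$, and write $g=g_{k+1}$, $\ell=\ell_{k+1}$ and $P=D_{k+1}(s)-D_k(s)$. Since $z_{k+1}(s)\in Q_k(s)$, the projection inequality gives $\|z_{k+1}(s)-z_k(s)\|^2\le P$. Thus $\ell(z_k(s))\le s+\|g\|\sqrt P$. Together with $\ell(\hat x_k)\le\hat f_k$, this yields
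$$\ell(y^j)\le\hat f_k-\mu^j+\frac{\|g\|\sqrt P}{t}\le\hat f_k-\mu^j+\|g\|^2+\frac P{4t^2}.$$
By (1), $\ell(y_{k+1})\ge\hat f_{k+1}+\|g\|^2$. Subtracting, we obtain
$$\langle g,y^j-y_{k+1}\rangle\le\mu^j(p^j-1).$$
Multiply by $\pi^j/\mu^j$ and sum over $j$. The left side vanishes by (11). ∎

> **Algorithm 2: Universal Proximal Point Algorithm**
>
> Make the first call at $x_0$. For $i=1,2,\ldots$, run phase $i$, which starts after $N_i=1+i(i-1)/2$ calls.
>
> 1. Set $q=\lceil i^{1/8}\rceil$ and
> $$\mathcal L_i=\bigcup_{l=0}^q\{s\in2^{-l}\mathbb Z:\ 0<\hat f_{N_i}-s\le q2^{-l}\},\qquad \mathcal T_i=\{(1+1/q)^n:\ n=0,\ldots,q^2\}.$$
> Give weight $W^j=1$ to each of the $M\le4q^4$ candidates in $\mathcal L_i\times\mathcal T_i$.
> 2. Repeat the following $i$ times.
>    - Set $\pi^j=W^j/\sum_{j'}W^{j'}$. Let $K$ consist of the live candidates with $\pi^j\ge1/(qM)$.
>    - Make one call at the point (11), or at the current best point if $K=\emptyset$.
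>    - Set $\bar p^j=\min\{p^j,qM\}$ for the candidates that were live, and $\bar p^j=1$ for the others. Multiply $W^j$ by $\exp(-\bar p^j/(q^2M))$.

Algorithm 2 does not use $R$, $f^*$, a horizon or a criterion.

**Theorem 5.** *For every $R>0$, there are constants $C_R$ and $m_R$ such that, for all $f\in\mathcal F_R$ and $m\ge m_R$, the errors of Algorithm 2 satisfy*
$$\mathcal C\big((e_{m+k})_{k\ge1}\big)\le(1+C_Rm^{-1/16})R^2. \tag{12}$$
*Moreover, for every other proximal method, there is $f'\in\mathcal F_R$ on which its errors $e_k'$ satisfy*
$$e_{m+k}\le(1+C_Rm^{-1/16})\,e_k'\qquad\text{for all }k\ge1. \tag{13}$$

*Proof.* We consider phases $i\ge i_0$, where $i_0$ is sufficiently large in terms of $R$ only. Put $E_i=\hat f_{N_i}-f^*$. The first call gives $E_i\le R^2/2$.

Step 1: Estimating the total gain. At every call,
$$\sum_j\pi^j\bar p^j\ge1-1/q .$$
Indeed, if some $j\in K$ has $p^j\ge qM$, then its term alone is at least $1$. Otherwise the claim follows from Lemma 3, because the live candidates outside $K$ have total weight at most $1/q$.

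For $0\le u\le1/q$, we have $e^{-u}\le1-(1-1/q)u$. Hence each call multiplies $\sum_jW^j$ by at most $\exp(-(1-2/q)/(q^2M))$. Comparing one weight with the total at the end of the phase gives, for every candidate,
$$\sum_{\text{phase }i}\bar p^j\ge i(1-2/q)-q^2M\log M\ge i(1-3/q). \tag{14}$$
The last inequality holds because $q^3M\log M=O(q^7\log q)=o(i)$.

Step 2: Selecting the levels. Let $s_i$ be the smallest element of $\mathcal L_i\cup\{\hat f_{N_i}\}$ that is at least $f^*$. Either $s_i\ge\hat f_{N_{i+1}}$ or $s_i\in\mathcal L_{i+1}$. In both cases $s_{i+1}\le s_i$. By the monotonicity of $D$, the numbers $d_i=D_{N_{i+1}}(s_i)-D_{N_i}(s_i)$ satisfy
$$d_i\ge0,\qquad \sum_id_i\le R^2. \tag{15}$$

Let $l\in\{0,\ldots,q\}$ be the largest integer with $q2^{-l}\ge E_i$. The first multiple of $2^{-l}$ that is at least $f^*$ either lies in $\mathcal L_i$ or is at least $\hat f_{N_i}$. Therefore
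$$\sigma_i:=s_i-f^*\le2^{-l}\le2E_i/q+2^{-q}. \tag{16}$$

Suppose that $E_{i+1}>\sigma_i$. Then each candidate $(s_i,t)$ is live throughout phase $i$, with $\mu^j\ge(E_{i+1}-\sigma_i)/t$. Summing its gains and using (14), we get
$$E_i-E_{i+1}+\frac{d_i}{4t^2}\ge\frac{i(1-3/q)(E_{i+1}-\sigma_i)}t\qquad(t\in\mathcal T_i).$$
For every real $t\in[1,2^q]$, the interval $[(1-1/q)t,t]$ meets $\mathcal T_i$. Hence
$$d_i\ge4ti(1-4/q)(E_{i+1}-\sigma_i)-4t^2(E_i-E_{i+1})\qquad(1\le t\le2^q). \tag{17}$$
This inequality is trivial when $E_{i+1}\le\sigma_i$.

Step 3: Estimating the action of one phase. Define
$$\bar E_i=E_i+i^{-6},\qquad \Delta_i=\bar E_i-\bar E_{i+1},\qquad G_i=\frac{i^2\bar E_i^2}{\Delta_i},\qquad \kappa_i=1-\frac6q .$$
Since $i^{-6}-(i+1)^{-6}\ge6(i+1)^{-7}$, maximizing over $t$ gives
$$4ti(i+1)^{-6}-4t^2\big[i^{-6}-(i+1)^{-6}\big]\le i^{-3}.$$
Thus (17) remains true with $\bar E$ in place of $E$ if we add $i^{-3}$ to its left side. For large $i$, (16) gives $\sigma_i\le2\bar E_i/q$, so $\bar E_{i+1}-\sigma_i\ge(1-2/q)\bar E_i-\Delta_i$. It follows that
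$$d_i+i^{-3}\ge4ti\kappa_i\bar E_i-4t(t+i)\Delta_i\qquad(1\le t\le2^q).$$

Let $T=\kappa_ii\bar E_i/(2\Delta_i)$. Then $T\le(R^2+1)(i+1)^8\le2^q$. If $T\ge i$, the choice $t=T-i/2$ gives
$$\kappa_i^2G_i\le d_i+i^{-3}+2i^2\bar E_i. \tag{18}$$
If $T<i$, then $\kappa_i^2G_i=2T\kappa_ii\bar E_i\le2i^2\bar E_i$, so (18) holds as well.

Step 4: Bounding the remainder. Completing a square gives $G_i\ge\frac12i^3\bar E_i-\frac1{16}i^4\Delta_i$. We sum by parts over $i_0\le i\le n$ and use $i^4-(i-1)^4\le4i^3$. With (15), (18), $\kappa_i^2\ge\frac12$ and $i_0\ge32$, we obtain
$$\frac14\sum_{i=i_0}^ni^3\bar E_i-\frac{i_0^4\bar E_{i_0}}{16}\le\sum_{i=i_0}^nG_i\le2(R^2+1)+\frac18\sum_{i=i_0}^ni^3\bar E_i .$$
So $\sum_{i\ge i_0}i^3\bar E_i$ is bounded in terms of $R$ only, and $\sum_{i\ge I}i^2\bar E_i=O_R(1/I)$. Returning to (18), for $I\ge i_0$ we have
$$\sum_{i\ge I}(1+1/i)^2G_i\le R^2+O_R(I^{-1/8}). \tag{19}$$

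Step 5: Constructing the chain. The calls of phase $i+1$ are $k=N_{i+1}+n$ with $1\le n\le i+1$. For these indices, set
$$\delta_k=\frac{\Delta_i}{i+1},\qquad \varepsilon_k=\bar E_i-n\delta_k .$$
Then $\varepsilon_{k+1}+\delta_{k+1}=\varepsilon_k$, including across phases, and $\varepsilon_k\ge\bar E_{i+1}>e_k$. Phase $i+1$ contributes at most $(1+1/i)^2G_i$ to the action.

Call $m+1$ lies in a phase $I+1$ with $I$ of order $\sqrt m$. By (19), the positive chain $(\varepsilon_{m+k},\delta_{m+k})_{k\ge1}$ has action at most $(1+C_Rm^{-1/16})R^2$. This proves (12). Dividing the chain by $1+C_Rm^{-1/16}$ and applying Theorem 1 proves (13). ∎

**Example 4.** Let $\Phi$ be any loss on error sequences that is non-decreasing for the coordinatewise order, and let
$$V=\sup\{\Phi(\phi):\ \phi>0,\ \mathcal C(\phi)\le R^2\}.$$
By Theorem 3, no proximal method has worst-case loss below $V$ on $\mathcal F_R$. By Step 5, the curve of Algorithm 2, delayed by $m$ and divided by $1+C_Rm^{-1/16}$, has loss at most $V$. In particular, the same run attains asymptotically the optimal constants of both Example 1 and Example 2.

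Some loss in Theorem 5 is necessary.

**Theorem 6.** *No deterministic proximal method satisfies $\mathcal C(e)\le\operatorname{dist}(x_0,\Omega)^2$ for every $f\in\Gamma_0(\mathcal H)$ with a minimizer.*

*Proof.* Take $x_0=0$ and write $d=\operatorname{dist}(0,\Omega)$. The weights $(2,2,0,\ldots)$ and $(0,3+\sqrt5,0,\ldots)$ are $0$-admissible. By (8), such a method would satisfy both
$$e_1+e_2\le\frac{d^2}4\qquad\text{and}\qquad e_2\le\frac{d^2}{6+2\sqrt5}. \tag{20}$$

Choose a unit vector $v_1\perp y_1$. Answer the first call with $x_1=y_1+v_1$ and value $0$, so that $\ell_1(u)=1-\langle v_1,u\rangle$. This determines $\hat x_1$ and $y_2$. Put $\tau=\langle v_1,y_2\rangle$, choose a unit vector $v_2\perp v_1,y_1,y_2,\hat x_1$, and let $B$ be large.

*Case $\tau<2$.* Set $\tilde f=\max\{-3,\ell_1,-B\langle v_2,\cdot\rangle\}$ and $\beta=\min\{0,-\tau\}>-2$. The first answer is correct for $\tilde f$, and $\tilde f(\hat x_1)\ge0$. The point $x_2=\operatorname{prox}_{\tilde f}(y_2)$ has $\langle v_1,x_2\rangle\le\tau+1$, so $\tilde f(x_2)\ge\beta$. The minimum $-3$ is attained at $4v_1+3v_2/B$.

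*Case $\tau\ge2$.* Set $g=(v_1-3v_2)/5$, $\ell_2(u)=\frac15+\langle g,u-y_2\rangle$, $\tilde f=\max\{-1,\ell_1,\ell_2\}$ and $\beta=-\frac15$. Since $\ell_2(x_1)=(2-\tau)/5\le0$, the first answer is correct. At $x_2=y_2-g$, we have $\ell_2(x_2)=\beta$ and $\ell_1(x_2)\le-\frac45$, so $x_2=\operatorname{prox}_{\tilde f}(y_2)$. The minimum $-1$ is attained at $2v_1+2v_2$.

In both cases, choose a unit vector $v_3\perp v_1,v_2,x_1,x_2,\hat x_2$ and put $f=\max\{\tilde f,\beta-B\langle v_3,\cdot\rangle\}$. The two answers and the minimum value are unchanged, and $f(\hat x_2)\ge\beta$.

In the first case, $e_1+e_2\ge6+\beta>4$ and $d^2\le16+O(B^{-2})$. In the second case, $e_2\ge\frac45>8/(6+2\sqrt5)$ and $d^2\le8+O(B^{-2})$. For large $B$, each case contradicts (20). ∎

## 5 Application: Smooth Convex Minimization

Let $F$ be convex with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$. A *gradient method* receives $F(y_k)$ and $\nabla F(y_k)$ at its $k$-th call. In this section,
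$$e_k=F(\hat x_{k-1})-F^*\qquad(k\ge1)$$
is the error of the point reported after $k-1$ calls. We set $\rho_k\equiv\rho=1/L$. SPPA is run with $x_k=y_k-\rho\nabla F(y_k)$, and it reports $\hat x_{k-1}=y_k$.

**Theorem 7.** *Theorems 2–5 hold for deterministic gradient methods on this class, with $\lambda=\frac12$ in (6) and $\mathcal C_{1/2}$ in place of $\mathcal C$.*

*Proof.* By Lemma 5, this class consists exactly of the Moreau envelopes of the functions $f\in\mathcal F_R$, and the gradient oracle of $F$ and the proximal oracle of $f$ determine each other. For SPPA,
$$e_k=F(y_k)-F^*=f(x_k)-f^*+\tfrac\rho2\|g_k\|^2,$$
which is the quantity bounded by Lemma 1 with $\lambda=\frac12$.

For the lower bound, let $F$ be the envelope of the function (2). Since $v_k\perp\hat x_{k-1}$,
$$F(\hat x_{k-1})\ge\min_t\Big\{\varepsilon_k+\delta_k\Big(1-\frac t{r_k}\Big)+\frac{t^2}{2\rho}\Big\}=\varepsilon_k+\frac{\delta_k}2 .$$
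With these two facts and Lemma 2, the proofs of Theorems 2 and 3 apply with $\varepsilon_k+\delta_k/2$ in place of $\varepsilon_k$.

Theorem 4 follows because its parameters satisfy (5) with $\lambda=\frac12$, and $\mathcal C_{1/2}\le\mathcal C$. Finally, run Algorithm 2 on $f$. Since $F\le f$, its chain for the delay $m-1$ dominates $(e_{m+k})_{k\ge1}$. This gives Theorem 5. ∎

**Example 5.** Put a single weight at index $N+1$, where $N\ge1$. Let $\theta_0=1$, and define positive numbers by
$$\theta_k^2=\theta_k+\theta_{k-1}^2\quad(1\le k<N),\qquad \theta_N^2=\theta_N+2\theta_{N-1}^2 .$$
By (6), the largest admissible weight is $\rho\theta_N^2$. This recovers the minimax error $LR^2/(2\theta_N^2)$ of [13, 6], including the special last step.

**Example 6.** For $w_k\equiv\rho$, (6) gives $A_k=0$ and $a_k=\rho$. This is gradient descent with step $1/L$, and it satisfies $\sum_ke_k\le LR^2/2$. Any larger constant weight gives $A_1<0$. Thus gradient descent is exactly minimax optimal for the cumulative error.

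## 6 Discussion

We have described the error curves that can be forced on all proximal and gradient methods. The linear inequalities bounding this set are precisely those proved by the Lyapunov function of SPPA. For a constant proximal parameter, one adaptive algorithm satisfies all of them asymptotically.

Several questions remain open. Algorithm 2 is optimal in oracle calls, but it stores all past answers and computes many projections between calls. A version with bounded memory would be of practical interest. We have not optimized the exponent $1/16$, and the best trade-off between delay and loss is unknown. Finally, our lower bounds for an infinite horizon use infinite dimension. We have not determined the unavoidable curves in a fixed dimension or under growth conditions.

## Appendix A Auxiliary results

**Lemma 4.** *Chains form a convex cone on which $\mathcal J$ is sublinear. There are positive chains of arbitrarily small action. If $\mathcal C_\lambda(\phi)<\infty$, its infimum is attained. Moreover, $\mathcal C_\lambda(\phi)=\sup_Np_N(\phi_1,\ldots,\phi_N)$, with $p_N$ as in the proof of Lemma 2.*

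*Proof.* The chain constraints are linear and homogeneous. With our conventions,
$$\frac{(\varepsilon+\delta)^2}{\delta}=\sup_{a\ge0}\{2a(\varepsilon+\delta)-a^2\delta\}.$$
So $\mathcal J$ is sublinear and lower semicontinuous under coordinatewise convergence. Taking $\varepsilon_k=\delta_k>0$ small and rapidly decreasing gives a positive chain of small action.

Clearly $c:=\sup_Np_N(\phi_1,\ldots,\phi_N)\le\mathcal C_\lambda(\phi)$. Suppose $c<\infty$. For each $N$, choose a chain that satisfies the first $N$ constraints and has action at most $c+1/N$. Since $\rho_{k-1}(\varepsilon_k+\delta_k)\le\mathcal J$, a diagonal subsequence converges coordinatewise. Its limit is a chain that satisfies every constraint and has action at most $c$. ∎

**Lemma 5** (Moreau; see [3, Chapter 12 and Theorem 18.15]). *A convex function $F:\mathcal H\to\mathbb R$ has a $(1/\rho)$-Lipschitz gradient if and only if*
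$$F(y)=\min_x\Big\{f(x)+\frac{\|x-y\|^2}{2\rho}\Big\}$$
*for some $f\in\Gamma_0(\mathcal H)$. In this case, $\operatorname{prox}_{\rho f}(y)=y-\rho\nabla F(y)$, and $F$ and $f$ have the same infimum and the same minimizers.*
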